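# Optimal Fluctuation Bounds for an Inertial Generalized $f$-Projection Algorithm in Infinite-Dimensional Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the inertial generalized $f$-projection algorithm of Umar, Kabir and Haruna can gain from its parameters and from the function $f$, measured by the number of $\varepsilon$-fluctuations of its iterates. The space is infinite-dimensional, uniformly convex and uniformly smooth, $f$ is real-valued, convex and lower semicontinuous, and the problems have a solution in the unit ball.

For fixed $f$, the worst-case number of fluctuations is the same for all admissible parameters, and no deterministic resolvent method with the same limit has a smaller one. As $f$ varies, a nonincreasing bound $\Lambda(\varepsilon)\ge1$ is attainable if and only if some equivalent norm has modulus of convexity at least $1/\Lambda$, up to constant factors in the value and the argument. Necessity holds even when the constants may depend on the problem. In particular, for $q\ge2$ the bound $O(\varepsilon^{-q})$ is attainable exactly in spaces of martingale cotype $q$. The gain over $f=0$ is at most a constant factor in $L_p$, but can be arbitrarily large in spaces isomorphic to $\ell_2$.

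**Keywords:** Generalized $f$-projection, Inertial algorithm, Maximal monotone operators, Fluctuations, Lower bounds, Renorming

## 1. Introduction

Inertial algorithms, which go back to Polyak [1], extrapolate from the last two iterates before taking a step. They are often combined with projection steps that force strong convergence. We study the quantitative limits of one such combination.

Throughout, $E$ is an **infinite-dimensional, uniformly convex and uniformly smooth** real Banach space, with closed unit ball $B$ and normalized duality mapping $J$. Let $C\subset E$ be nonempty, closed and convex. Let $\Psi:C\times C\to\mathbb R$ be a monotone bifunction that vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Let $\Phi:C\to E^*$ be continuous and monotone, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. The generalized mixed equilibrium problem asks for $x\in C$ with
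$$\Gamma(x,y):=\Psi(x,y)+\langle y-x,\Phi x\rangle+\varphi(y)-\varphi(x)\ge0\qquad\forall y\in C.$$
Let $S\subset E\times E^*$ be maximal monotone with domain in $C$, and put $J_r=(J+rS)^{-1}J$. We write $\Omega$ for the set of zeros of $S$ that also solve the equilibrium problem.

Fix $\sigma>0$ and $x_0\in E$. The letter $f$ always denotes a convex lower semicontinuous function $E\to\mathbb R$. Put
$$G(y,Jx)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2+2\sigma f(y).$$
The generalized $f$-projection $\Pi^f_Kx$ is the minimizer of $G(\cdot,Jx)$ over a nonempty closed convex set $K$. Wu and Huang [2] introduced it in 2006, extending Alber's generalized projection [3], which is the case $f=0$. In 2008, Takahashi, Takeuchi and Kubota [4] introduced the shrinking projection method. In 2010, Li, Huang and O'Regan [5] used $f$-projections to approximate fixed points. In 2020, Chidume, Kumam and Adamu [6] studied an inertial scheme with generalized projections.

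In 2022, Umar, Kabir and Haruna [7] considered the following algorithm, started from $C_0=E$ and given points $x_{-1},x_0$:
$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
u_n=J^{-1}\big(\beta_nJw_n+(1-\beta_n)JJ_{r_n}w_n\big),\\
z_n\in C,\quad \Gamma(z_n,y)+\frac1{r_n}\langle y-z_n,Jz_n-Ju_n\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:G(z,Jz_n)\le G(z,Jw_n)\},\\
x_{n+1}=\Pi^f_{C_{n+1}}x_0.
\end{cases}\tag{1}$$
They proved that $x_n\to\Pi^f_\Omega x_0$. They count the inertial term and the function $f$ among their improvements on earlier work, but a convergence theorem does not measure what either contributes.

No rate of convergence holds uniformly over problems (Remark 2.10). A standard substitute is a bound on the number of times the sequence moves by more than $\varepsilon$; see Avigad and Rute [8] for ergodic averages and Kohlenbach and Safarik [9] for the general theory. We ask which bounds of this kind (1) can achieve.

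The closest results come from other settings. Pisier [10] proved that a space has martingale cotype $q$ exactly when it has an equivalent norm with modulus of convexity at least $c\varepsilon^q$. Borwein, Guirao, Hájek and Vanderwerff [11] obtained such norms from uniformly convex functions. García-Lirola and Raja [12] studied the best moduli obtainable by renorming, which need not be powers. Srebro, Sridharan and Tewari [13] showed that mirror descent with a suitable potential has optimal regret up to logarithmic factors. Movement through nested convex sets in finite dimensions is studied in convex body chasing [14, 15].

Motivated by these results, we prove three theorems.

- For fixed $f$, algorithm (1) has exactly the smallest worst-case number of fluctuations among deterministic resolvent methods that converge to $\Pi^f_\Omega x_0$ (Theorem 3.1).
- The bounds attainable by varying $f$ are determined by the moduli of convexity of equivalent norms, with no logarithmic loss and no restriction to powers (Theorem 3.2).
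- Allowing a deterministic resolvent method to converge to any solution does not lower the infimum of the attainable exponents (Theorem 3.3).

Theorem 3.2 is the main result. Its upper bound is a routine use of uniform convexity. The new step is the converse, which builds a uniformly convex norm from a fluctuation bound by averaging the level surfaces of $G(\cdot,Jx_0)$. The hard problems are constructed by a resisting oracle in the style of Nemirovski and Yudin [16].

## 2. Preliminaries

Write $F(y)=G(y,Jx_0)$ and $\pi(K)=\Pi^f_Kx_0$. The function $F$ is strictly convex, coercive and locally Lipschitz, so $\pi(K)$ is well defined. The modulus of convexity of an equivalent norm $|\cdot|$ is
$$\delta(\varepsilon)=\inf\Big\{1-\Big|\frac{x+y}2\Big|:\ |x|,|y|\le1,\ |x-y|\ge\varepsilon\Big\}.$$
We write $\delta_E$ for the modulus of the given norm. Let $q(E)$ be the infimum of those $q$ for which some equivalent norm satisfies $\delta(\varepsilon)\ge c\varepsilon^q$ with $c>0$. By [10], $2\le q(E)<\infty$.

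For functions $a,b:(0,1]\to[0,\infty]$, write $a\preceq b$ if there is $c\in(0,1]$ such that $a(\varepsilon)\le c^{-1}b(c\varepsilon)$ for all $\varepsilon\in(0,1]$. This relation is transitive. Balls always have positive radius.

**Definition 2.1.** The number $\mathcal N_\varepsilon(y)$ of *$\varepsilon$-fluctuations* of a sequence $y=(y_n)_{n\ge1}$ is the supremum of those $k$ for which there are $1\le n_0<\dots<n_k$ with
$$\|y_{n_i}-y_{n_{i-1}}\|>\varepsilon\qquad(1\le i\le k).$$
A *problem* is a tuple $(C,S,\Psi,\Phi,\varphi)$ as in Section 1 with $\Omega\cap B\ne\emptyset$. We let $N_f(\varepsilon)$ be the supremum, over all problems, of $\mathcal N_\varepsilon(x)$ for the iterates of (1).

The parameters are always *admissible*, as in [7]. This means that $\beta_n\in[0,1]$, $\liminf(1-\beta_n)>0$, $0<r_n\to\infty$, and either all $\alpha_n\in(0,1)$ or all $\alpha_n=0$.

**Definition 2.2.** A *test problem* has $C=E$, $\Psi=0$, $\Phi=0$, $\varphi=0$ and $S=\partial g$, where $g:E\to\mathbb R$ is continuous and convex and has a global minimizer in $B$. We identify it with $g$, so that $\Omega=\operatorname{argmin}g$.

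A *method* is a deterministic rule that, at each step $n\ge1$, chooses a query $(w,r)\in E\times(0,\infty)$, receives the answer $J_rw$, and outputs a point $y_n\in E$. Queries and outputs may be arbitrary functions of the answers received so far. A method is *convergent* if, on every test problem, its outputs converge strongly to a point of $\Omega$. It is an *$f$-method* if that point is always $\pi(\Omega)$.

**Definition 2.3.** An *$\varepsilon$-chain of length $k$ in $U\subset E$* is a sequence of compact convex sets $U\supset K_0\supset\dots\supset K_k$ such that $K_k\cap B\neq\emptyset$ and
$$\|\pi(K_i)-\pi(K_{i-1})\|>\varepsilon\qquad(1\le i\le k).$$
Let $L_U(\varepsilon)$ be the supremum of the lengths of such chains.

A family $(b_\theta)_{\theta\in\{-1,1\}^k}$ in $E$ is a *tree of depth $k$ and margin $\gamma$* if there are functionals $\xi_i$ of norm at most one and numbers $t_i$, both depending only on $\theta_1,\dots,\theta_{i-1}$, such that
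$$\theta_i(\langle b_\theta,\xi_i\rangle-t_i)\ge\gamma\qquad\text{for all }\theta\text{ and }i.$$
Let $d(\gamma)$ be the supremum of the depths of trees in $B$ with margin $\gamma$.

The next three lemmas are known or follow directly from known results.

**Lemma 2.4** (see [7, Theorem 3.1, its proof, and Corollary 3.2]). *For every problem, the sets $C_n$ in (1) are closed and convex and contain $\Omega$. On every test problem, $x_n\to\pi(\Omega)$. Thus (1) is an $f$-method.*

**Lemma 2.5** (see [17]). *There is an absolute constant $A$ such that the modulus $\delta$ of any equivalent norm $|\cdot|$ satisfies*
$$\delta(s)/s^2\le A\,\delta(t)/t^2\qquad(0<s\le t\le2).\tag{2}$$
*Consequently, for $|x|,|y|\le R$,*
$$\frac{|x|^2+|y|^2}2-\Big|\frac{x+y}2\Big|^2\ge\frac{R^2}{A}\,\delta\Big(\frac{|x-y|}{2R}\Big).\tag{3}$$

*Proof.* Inequality (2) is due to Figiel. To deduce (3), let $t=|y|\le s=|x|$, $m=(s+t)/2$ and $\varepsilon=|x-y|>0$. The left side of (3) is the sum of the nonnegative terms $(s-t)^2/4$ and $m^2-|(x+y)/2|^2$.

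If $s-t\ge\varepsilon/2$, the first term is at least $\varepsilon^2/16$. Then (3) follows from (2) and $\delta(2)\le1$.

Otherwise $t>\varepsilon/4$ and $|tx/s-y|>\varepsilon/2$. Hence $|(x+y)/2|\le m-t\,\delta(\varepsilon/(2t))$. The second term is then at least $t^2\delta(\varepsilon/(2t))$, and (2) again gives (3). ∎

**Lemma 2.6** (see [10, 13, 18]). *If $0<q<q(E)$, then $\sup_{0<\gamma\le1}\gamma^qd(\gamma)=\infty$.*

*Proof.* By Dvoretzky's theorem, for each $k$ there are $e_1,\dots,e_k\in E$ with
$$\tfrac12\|a\|_2\le\Big\|\sum_i a_ie_i\Big\|\le\|a\|_2\qquad(a\in\mathbb R^k).$$
Take $b_\theta=k^{-1/2}\sum_i\theta_ie_i$ and $t_i=0$, and let $\xi_i$ be a Hahn–Banach extension of half the $i$-th coordinate functional. This gives
$$d\big(1/(2\sqrt k)\big)\ge k,\tag{4}$$
which settles the case $q<2$.

Now suppose that $q\ge2$ and $d(\gamma)=O(\gamma^{-q})$. Put
$$\mathfrak R_n=\sup\ \mathbb E\Big\|\frac1n\sum_{i=1}^n\theta_i\xi_i\Big\|.$$
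Here the $\theta_i$ are independent uniform signs, and the supremum is over all $\xi_i=\xi_i(\theta_1,\dots,\theta_{i-1})$ in the unit ball of $E^*$. The sequential entropy bounds in [18, Section 3] give, for $0<a\le1$,
$$\mathfrak R_n\le4a+\frac{12}{\sqrt n}\int_a^1\sqrt{d(t/2)\log(6n/t)}\,dt.$$
Taking $a=n^{-1/q}$, we get $\mathfrak R_n=O(n^{-1/q_1})$ for every $q_1>q$.

By [13, Theorem 4 and Lemma 5], such a bound implies that $E^*$ has martingale type $p$ for every $1<p<q_1/(q_1-1)$. By Pisier's renorming theorem and duality, $E$ then has an equivalent norm with $\delta(\varepsilon)\ge c\varepsilon^{p/(p-1)}$. Hence $q(E)\le q$. ∎

We now construct the hard problems. Fix a method. A *position* is a pair $(h,n)$, where $h$ is a test problem and $n\ge0$, with the following properties:

- the zero set $D$ of $h$ is bounded, has nonempty interior and meets $B$;
- $0\le h\le\operatorname{dist}(\cdot,D)^2$;
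- the first $n$ answers in the run on $h$ lie outside $D$.

For example, $(\operatorname{dist}(\cdot,RB)^2,0)$ is a position for every $R>0$. A position $(h',n')$ *extends* $(h,n)$ if $n'\ge n$, $h'\ge h$, and $h'=h$ at the first $n$ answers on $h$.

If $h'\ge h$ and $h'(\mu)=h(\mu)$, then $\partial h(\mu)\subset\partial h'(\mu)$. The answer $\mu$ to a query $(w,r)$ is characterized by $Jw-J\mu\in r\,\partial h(\mu)$. Therefore, increasing $h$ without changing it at the first $n$ answers leaves the first $n$ steps of the run unchanged.

**Lemma 2.7.** *Let $(h_j,n_j)$ be positions with zero sets $D_j$, each extending the preceding one. Then $g=\sup_jh_j$ is a test problem with $\Omega=\bigcap_jD_j$. The runs on $g$ and $h_j$ agree for $n_j$ steps.*

*Proof.* By weak compactness, $D_\infty=\bigcap_jD_j$ meets $B$. The convex function $g$ satisfies $0\le g\le\operatorname{dist}(\cdot,D_\infty)^2$, so it is continuous. Its zero set is $D_\infty$. Finally, $g\ge h_j$, with equality at the first $n_j$ answers. ∎

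**Lemma 2.8.** *Let the method be convergent, and let $(h,n)$ be a position with zero set $D$. Let $K$ be compact and convex and $V$ a closed ball, such that $K+V\subset D$ and $K+v$ meets $B$ for every $v\in V$. Let $\eta>0$.*

*Then there is an extension $(h',n')$ with $n'>n$ and zero set $K+V'$, where $V'\subset V$ is a closed ball, such that $\operatorname{dist}(y_{n'},K+v)<\eta$ for some $v\in V$. For an $f$-method, one can arrange that $\|y_{n'}-\pi(K+v)\|<\eta$.*

*Proof.* Put $h_0=h$ and $V_0=V$. Given the position $(h_{j-1},n+j-1)$, let $(w,r)$ be the next query. The set $w-K$ is compact, and so is nowhere dense in the infinite-dimensional space $E$. Choose a closed ball $V_j\subset V_{j-1}$, of at most half the radius, with $w\notin K+V_j$. Set
$$h_j=\max\{h_{j-1},\ c_j\operatorname{dist}(\cdot,K+V_j)^2\}.$$
Since $h_{j-1}$ is positive at the finitely many earlier answers, we can choose $c_j\in(0,1]$ so that $h_j=h_{j-1}$ at all of them. The zero set of $h_j$ is $K+V_j$, and $h_j\le\operatorname{dist}(\cdot,K+V_j)^2$.

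Let $\mu$ be the answer to $(w,r)$ on $h_j$. If $h_j(\mu)=0$, then $0\le h_j\le\|\cdot-\mu\|^2$, so $\partial h_j(\mu)=\{0\}$. This gives $w=\mu\in K+V_j$, a contradiction. Thus $(h_j,n+j)$ is a position extending the previous one.

The balls $V_j$ shrink to a point $v$. Lemma 2.7 gives a test problem with $\Omega=K+v$ whose run agrees with that on $h_j$ for $n+j$ steps. Its outputs converge to a point of $K+v$, which is $\pi(K+v)$ for an $f$-method. Take $(h',n')=(h_j,n+j)$ with $j$ large. ∎

Part (ii) of the next lemma adapts the hypercube argument of Friedman and Linial [14].

**Lemma 2.9.** *Let $(h,n)$ be a position with zero set $D$. In each of the following cases, it has an extension $(h',n')$ whose first $n'$ outputs have at least $k$ $\varepsilon$-fluctuations.*

*(i) The method is an $f$-method, and there is an $\varepsilon$-chain of length $k$ in $\operatorname{int}D$.*

*(ii) The method is convergent, $D\subset B$, and $\operatorname{int}D$ contains a tree of depth $k$ and margin $\gamma>\varepsilon$.*

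*Proof.* (i) Choose $\eta>0$ such that $\|\pi(K_i)-\pi(K_{i-1})\|>\varepsilon+4\eta$ for all $i$. We have $F(\pi(K_i+v))\le F(\pi(K_i)+v)$. By compactness of $K_i$, continuity of $F$ and uniqueness of minimizers, it follows that $\pi(K_i+v)\to\pi(K_i)$ as $v\to0$.

Pick $b\in K_k\cap B$ and put $V=\rho(B-b)$. Take $\rho\in(0,1)$ so small that $K_0+V\subset D$ and $\|\pi(K_i+v)-\pi(K_i)\|<\eta$ for all $i$ and all $v\in V$. Each $K_i+v$ meets $B$, because $b+V\subset B$.

Apply Lemma 2.8 to $K_0,\dots,K_k$ in turn, starting with $V$ and then using the ball produced by the previous application. This gives outputs, at increasing times, within $2\eta$ of $\pi(K_0),\dots,\pi(K_k)$.

(ii) Let $K_0$ be the convex hull of the tree. Choose $\eta>0$ with $2\eta<\gamma-\varepsilon$ and $K_0+\eta B\subset D$. Apply Lemma 2.8 to $K_0$ and $V=\eta B$.

Suppose $\theta_1,\dots,\theta_{i-1}$ have been chosen, and let $y$ be the last output. Choose $\theta_i$ with $\theta_i(\langle y,\xi_i\rangle-t_i)\le0$. Let $K_i$ be the convex hull of the points of the tree whose index begins with $\theta_1,\dots,\theta_i$. Then $\operatorname{dist}(y,K_i)\ge\gamma$. Lemma 2.8, applied to $K_i$ and the current ball, gives a later output within $2\eta$ of $K_i$. That output is more than $\varepsilon$ from $y$. Repeat for $i=1,\dots,k$. ∎

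**Remark 2.10.** For every convergent method and every $n$, some test problem has $\operatorname{dist}(y_n,\Omega)\ge1/4$. To see this, start from $(\operatorname{dist}(\cdot,B)^2,0)$ and $V=\frac14B$. Apply Lemma 2.8 $n$ times to a segment $K=[-e/2,e/2]$ with $\|e\|=1$. Then apply it once more to the endpoint farther from $y_n$.

## 3. Fluctuation Theorems

**Theorem 3.1.** *Let $E$ be infinite-dimensional, uniformly convex and uniformly smooth, and let $f:E\to\mathbb R$ be convex and lower semicontinuous. For all admissible parameters and every $\varepsilon>0$,*
$$N_f(\varepsilon)=L_E(\varepsilon)=\min_{f\text{-methods}}\ \sup_{\text{test problems}}\mathcal N_\varepsilon(y).$$
*In particular, $N_f$ does not depend on $(\alpha_n)$, $(\beta_n)$ or $(r_n)$.*

*Proof.* Consider a run of (1) on any problem. Let $n_0<\dots<n_k$ be as in Definition 2.1, and pick $b\in\Omega\cap B$. By Lemma 2.4,
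$$K_i=\operatorname{conv}\{x_{n_i},\dots,x_{n_k},b\}\subset C_{n_i}.$$
Hence $\pi(K_i)=x_{n_i}$, and these sets form an $\varepsilon$-chain. Thus $N_f(\varepsilon)\le L_E(\varepsilon)$.

Conversely, any $\varepsilon$-chain, of length $k$ say, lies in the interior of some ball $RB$. Apply Lemma 2.9(i) to $(\operatorname{dist}(\cdot,RB)^2,0)$. It shows that every $f$-method has at least $k$ $\varepsilon$-fluctuations on some test problem. Since (1) is itself an $f$-method, both equalities follow. ∎

**Theorem 3.2.** *Let $E$ be infinite-dimensional, uniformly convex and uniformly smooth, and let $\Lambda:(0,1]\to[1,\infty)$ be nonincreasing. The following are equivalent.*

*(a) $E$ has an equivalent norm whose modulus of convexity satisfies $1/\delta\preceq\Lambda$.*

*(b) There is a convex lower semicontinuous $f:E\to\mathbb R$ with $N_f\preceq\Lambda$.*

*(c) There are such a function $f$ and an $f$-method whose outputs satisfy $(\varepsilon\mapsto\mathcal N_\varepsilon(y))\preceq\Lambda$ on each test problem, with a constant that may depend on the problem.*

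*In (c), no bound on $N_f$ is assumed. In (b), one may take $f$ to be the square of the norm in (a).*

*Proof.* We first show that (a) implies (b). Let $|\cdot|$ be the norm in (a), and put $f=|\cdot|^2$. Then $F\ge0$ and $\sup_BF<\infty$.

Let $K\supset K'$ be closed convex sets meeting $B$, and write $p=\pi(K)$ and $p'=\pi(K')$. Both points lie in the bounded set $\{F\le\sup_BF\}$. Their midpoint belongs to $K$, so
$$F(p')-F(p)\ge F(p)+F(p')-2F\Big(\frac{p+p'}2\Big).$$
Since $F-2\sigma|\cdot|^2$ is convex, (3) gives
$$F(p')-F(p)\ge c\,\delta(c\|p'-p\|),\tag{5}$$
where $c>0$ does not depend on $K$ or $K'$. Summing along a chain gives $L_E\preceq1/\delta$. Now (b) follows from Theorem 3.1.

Lemma 2.4 shows that (b) implies (c). For the remaining implication we prove the following.

**Claim.** *For every $f$ and every nonempty open set $U\subset B$, there is an equivalent norm with $1/\delta\preceq1+L_U$.*

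*Step 1: the level surfaces of $F$ as graphs.* Pick $a\in U$ different from $\pi(E)$, and let $e$ be the unit vector pointing from $\pi(E)$ to $a$. The function $F$ is strictly increasing along this ray. Choose $\tau,M>0$ such that $a+2\tau B\subset U$, $F$ is $M$-Lipschitz on this ball, and $F(a-\tau e)<F(a+\tau e)$.

Let $Y$ be the kernel of $Je$. Every $z\in E$ is uniquely of the form $y+te$ with $y\in Y$, and then $\|y\|\le2\|z\|$. Write $Y_\rho=Y\cap\rho B$. By continuity, there are $\rho\in(0,\tau]$ and a compact interval $I$ of length $\ell>0$ such that
$$F(a+y-\tau e)<s<F(a+y+\tau e)\qquad(y\in Y_\rho,\ s\in I).$$
By convexity, for such $y$ and $s$ there is a unique $\psi_s(y)\in(-\tau,\tau)$ with $F(a+y+\psi_s(y)e)=s$. Moreover, for $|t|\le\tau$,
$$F(a+y+te)\le s\iff t\le\psi_s(y).\tag{6}$$
Hence $\psi_s$ is concave on $Y_\rho$ and increases with $s$. The Lipschitz bound gives
$$\psi_{s'}(y)-\psi_s(y)\ge(s'-s)/M\qquad(s'>s).\tag{7}$$
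Define a bounded convex function on $Y_\rho$ by
$$W(y)=-\frac1\ell\int_I\psi_s(y)\,ds.$$

*Step 2: where $W$ is nearly affine, there is a long chain.* Put
$$\omega(\varepsilon)=\frac{\ell}{16M(1+L_U(\varepsilon))},$$
with $\omega(\varepsilon)=0$ if $L_U(\varepsilon)=\infty$. We show that
$$\frac{W(y_1)+W(y_2)}2-W\Big(\frac{y_1+y_2}2\Big)\ge\omega(\varepsilon)
\quad\text{if }y_1,y_2\in Y_\rho,\ \|y_1-y_2\|>6\varepsilon.\tag{8}$$

Write $y_1=y+3\zeta$ and $y_2=y-3\zeta$, so that $\|\zeta\|>\varepsilon$. Let
$$\kappa(s)=2\psi_s(y)-\psi_s(y+3\zeta)-\psi_s(y-3\zeta)\ge0.$$
Its mean $\bar\kappa$ over $I$ is twice the left side of (8).

Fix $\lambda>2\bar\kappa$. By Markov's inequality, the set $\{s\in I:\kappa(s)\le\lambda\}$ has measure at least $\ell/2$. Choose in it a maximal family $s_0<\dots<s_k$ with gaps at least $M\lambda$. The intervals of radius $M\lambda$ about these points cover the set, so
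$$k+1\ge\frac{\ell}{4M\lambda}.\tag{9}$$
We now alternate between two parallel lines. Put
$$\zeta_i=(-1)^i\zeta,\qquad p_i=a+y+\zeta_i+\psi_{s_i}(y+\zeta_i)e,\qquad K_i=\operatorname{conv}\{p_i,\dots,p_k\}.$$
Then $K_0\subset a+2\tau B\subset U$. The $Y$-component of $p_i-p_{i-1}$ is $2\zeta_i$, so $\|p_i-p_{i-1}\|\ge\|\zeta\|>\varepsilon$.

To see that $\pi(K_i)=p_i$, fix $i$ and consider the concave function $\psi(t)=\psi_{s_i}(y+t\zeta_i)$ on $[-3,3]$. Let $T\ge\psi$ be an affine function with $T(1)=\psi(1)$. Since $T(-1)=2T(1)-T(3)$,
$$\begin{aligned}
T(-1)-\psi(-1)&\le2\psi(1)-\psi(3)-\psi(-1)\\
&\le2\psi(0)-\psi(3)-\psi(-3)=\kappa(s_i)\le\lambda.
\end{aligned}$$
The second inequality holds because the slope of $\psi$ on $[0,1]$ is at most its slope on $[-3,-1]$. By (7), for $j>i$,
$$\psi_{s_j}(y\pm\zeta_i)\ge\psi(\pm1)+\lambda\ge T(\pm1).$$
Thus $p_i,\dots,p_k$ all belong to the convex set
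$$\{a+y+t\zeta_i+t'e:\ |t|\le1,\ T(t)\le t'\le\tau\}.$$
On this set $F\ge s_i=F(p_i)$, by (6) and $T\ge\psi$. Hence $\pi(K_i)=p_i$.

The sets $K_i$ therefore form an $\varepsilon$-chain in $U$, and $k\le L_U(\varepsilon)$. Letting $\lambda\downarrow2\bar\kappa$ in (9) proves (8).

*Step 3: $\omega$ is at most quadratic.* A bounded convex function on a ball is Lipschitz on the concentric ball of half the radius. Let $M_1$ be a Lipschitz constant of $W$ on $Y_{\rho/2}$.

Take a unit vector $v\in Y$. For small $\varepsilon$, put $m=\lfloor\rho/(14\varepsilon)\rfloor-1$ and $v_j=7j\varepsilon v$ for $0\le j\le m+1$. Apply (8) to the pairs $v_{j-1},v_{j+1}$ and add:
$$2m\,\omega(\varepsilon)\le\big(W(v_{m+1})-W(v_m)\big)-\big(W(v_1)-W(v_0)\big)\le14M_1\varepsilon.$$
Since $\omega$ is also bounded, there is $c_1\in(0,1]$ with
$$c_1\omega(\varepsilon)\le\varepsilon^2/4\qquad(0<\varepsilon\le1).\tag{10}$$

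*Step 4: the norm.* For $z=y+te\in\frac\rho2B$, define
$$Q(z)=W(y)+W(-y)-2W(0)+t^2+\|z\|.$$
This function is bounded, convex and even, with $Q(0)=0$ and $Q(z)\ge\|z\|$. It is $M_2$-Lipschitz on $\frac\rho4B$ for some $M_2\ge1$. The set $B'=\{Q\le\rho/8\}$ lies between $\frac{\rho}{8M_2}B$ and $\frac\rho8B$, and is the closed unit ball of an equivalent norm $|\cdot|$.

Let $z_1=y_1+t_1e$ and $z_2=y_2+t_2e$ belong to $B'$, with $\|z_1-z_2\|>7\varepsilon$. Then either $\|y_1-y_2\|>6\varepsilon$ or $|t_1-t_2|>\varepsilon$. By (8) in the first case and (10) in the second, their midpoint $z$ satisfies
$$Q(z)\le\rho/8-\eta,\qquad \eta=c_1\omega(\varepsilon).$$
In particular, $\eta\le\rho/8$. Since $\|z\|\le\rho/8\le1$, the point $(1+\eta/M_2)z$ lies in $\frac\rho4B$, and the Lipschitz bound puts it in $B'$. Therefore
$$|z|\le1-\frac{c_1\omega(\varepsilon)}{2M_2}.$$
By equivalence of the norms, $\delta(\varepsilon)\ge c\,\omega(c\varepsilon)$ for some $c\in(0,1]$ and all $\varepsilon\in(0,1]$. This proves the Claim.

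Finally, suppose that (a) fails. Fix any $f$ and any $f$-method. By the Claim and $\Lambda\ge1$, the relation $L_U\preceq\Lambda$ fails for every nonempty open $U\subset B$.

Start from the position $(\operatorname{dist}(\cdot,B)^2,0)$. At stage $m=1,2,\dots$, let $U$ be the interior of the current zero set. There are $\varepsilon_m\in(0,1]$ and an $\varepsilon_m$-chain in $U$ of length greater than $m\Lambda(\varepsilon_m/m)$. Extend the position by Lemma 2.9(i). Lemma 2.7 then yields a single test problem on which
$$\mathcal N_{\varepsilon_m}(y)>m\Lambda(\varepsilon_m/m)\qquad\text{for every }m.$$
Since $\Lambda$ is nonincreasing, (c) fails. ∎

**Theorem 3.3.** *Let $E$ be infinite-dimensional, uniformly convex and uniformly smooth.*

*(i) For every $q>q(E)$, there is $f$ with $N_f(\varepsilon)=O(\varepsilon^{-q})$.*

*(ii) For every convergent method, there is one test problem on which $\sup_{0<\varepsilon\le1}\varepsilon^q\mathcal N_\varepsilon(y)=\infty$ for all $q<q(E)$.*

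*Proof.* Part (i) follows from Theorem 3.2.

For (ii), take positive numbers $q_m$ increasing strictly to $q(E)$, and start from $(\operatorname{dist}(\cdot,B)^2,0)$. At stage $m$, the interior of the current zero set contains a ball $a+\rho B$ with $\rho\le1$. By Lemma 2.6, $B$ contains a tree of some depth $k$ and margin $\gamma\le1$ with $k(\rho\gamma/2)^{q_m}\ge m$. Its image under $z\mapsto a+\rho z$ has margin $\rho\gamma$. Apply Lemma 2.9(ii) with $\varepsilon_m=\rho\gamma/2$.

On the test problem given by Lemma 2.7, we have $\varepsilon_m^{q}\mathcal N_{\varepsilon_m}(y)\ge m$ whenever $q\le q_m$. ∎

**Corollary 3.4.** *Let $E$ be as in Theorem 3.2, and let $2\le q<\infty$. The following are equivalent for algorithm (1).*

*(i) $E$ has martingale cotype $q$.*

*(ii) For some $f$, the sums $\sum_i\|x_{n_i}-x_{n_{i-1}}\|^q$ are bounded uniformly over all problems and all indices $1\le n_0<n_1<\cdots$.*

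*(iii) For some $f$, $\mathcal N_\varepsilon(x)=O(\varepsilon^{-q})$ on each test problem, with a constant that may depend on the problem.*

*Proof.* By [10], (i) holds exactly when some equivalent norm satisfies $\delta(\varepsilon)\ge c\varepsilon^q$. Summing (5) over the sets $C_{n_i}$ then gives (ii), which implies (iii). Theorem 3.2 with $\Lambda(\varepsilon)=\varepsilon^{-q}$ shows that (iii) implies (i). ∎

**Corollary 3.5.** *Let $E$ be as in Theorem 3.2, and let $f=0$. Then $N_0\preceq1/\delta_E$. If $x_0=0$, then also $1/\delta_E\preceq N_0$.*

*Proof.* For the first assertion, repeat the proof of (5), applying (3) to the term $\|\cdot\|^2$ of $F$.

For the second, $F=\|\cdot\|^2$. Write $\delta=\delta_E(\varepsilon)>0$. By (2), $9\delta<\varepsilon/4$ for all small $\varepsilon$. Choose $x,y\in B$ with $\|x-y\|\ge\varepsilon$ and $\|(x+y)/2\|\ge1-2\delta$. Put $v_i=(3x+y)/4$ for even $i$ and $v_i=(x+3y)/4$ for odd $i$.

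A norming functional of $(x+y)/2$ shows that $\|v_i\|\ge1-3\delta$. Let $\xi_i$ be a norming functional of $v_i$. Since $1-\langle x,\xi_i\rangle$ and $1-\langle y,\xi_i\rangle$ are nonnegative,
$$1-\langle v_j,\xi_i\rangle\le3\big(1-\langle v_i,\xi_i\rangle\big)\le9\delta\qquad\text{for all }i,j.$$

Let $k=\lfloor1/(18\delta)\rfloor$ and $p_i=\frac12(1-9\delta)^{-i}v_i$ for $0\le i\le k$. By Bernoulli's inequality, $p_i\in B$. For $j\ge i$ we have $\langle p_j,\xi_i\rangle\ge\|p_i\|$, so $p_i=\pi(\operatorname{conv}\{p_i,\dots,p_k\})$. Also,
$$\|p_i-p_{i-1}\|\ge\tfrac12(\varepsilon/2-9\delta)>\varepsilon/8.$$
Theorem 3.1 gives $N_0(\varepsilon/8)\ge\lfloor1/(18\delta_E(\varepsilon))\rfloor$ for all small $\varepsilon$. The assertion follows by monotonicity. ∎

## 4. Application

We apply the results to two classes of spaces and to two special cases of the problem.

### 4.1. Hilbert spaces and $L_p$ spaces

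Let $E$ be an infinite-dimensional Hilbert space, with $x_0=0$ and $f=0$. Along an $\varepsilon$-chain, $\|\pi(K_i)\|^2$ increases by more than $\varepsilon^2$ at each step and never exceeds $1$. Hence its length $k$ satisfies $k\varepsilon^2<1$.

Conversely, if $k\varepsilon^2<1$, choose $\gamma>\varepsilon$ with $k\gamma^2<1$. For orthonormal $e_1,\dots,e_k$, the points $\gamma\sum_i\theta_ie_i$ form a tree of margin $\gamma$ in $\operatorname{int}B$. By Lemma 2.9(ii),
$$N_0(\varepsilon)=\lceil\varepsilon^{-2}\rceil-1,$$
and no convergent method has a smaller worst case. In particular, no other $f$ does.

Now let $E$ be an infinite-dimensional $L_p$ space with $1<p<\infty$, and put $q=\max\{2,p\}$. Since $\delta_E(\varepsilon)\ge c\varepsilon^q$, Corollary 3.5 gives $N_0(\varepsilon)=O(\varepsilon^{-q})$. Disjointly supported unit vectors give $d(k^{-1/p})\ge k$. Scale these trees, and those in (4), by $1/2$. Lemma 2.9(ii) then shows that every convergent method has at least $c'\varepsilon^{-q}$ fluctuations in the worst case, for small $\varepsilon$. Thus $f$ can improve only the constant.

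### 4.2. Spaces in which the gain from $f$ is arbitrarily large

Let $\Lambda:(0,1]\to[1,\infty)$ be any nonincreasing function, extended by $\Lambda(r)=\Lambda(1)$ for $r>1$. Put
$$\chi(s)=\int_0^{|s|}\int_0^t\frac{dr\,dt}{\Lambda(r)}.$$
This function is even, strictly convex and continuously differentiable, and $\chi(\varepsilon)\le1/\Lambda(\varepsilon)$ for $0<\varepsilon\le1$.

Let $X$ be $\mathbb R^2$ with unit ball $\{(s,t):\chi(s)+t^2\le1\}$. It is smooth and strictly convex. Hence $E=X\oplus_2\ell_2$ is uniformly smooth, uniformly convex and isomorphic to $\ell_2$.

The unit vectors $(\pm\varepsilon,\sqrt{1-\chi(\varepsilon)})$ are at distance proportional to $\varepsilon$, and their midpoint has norm at least $1-\chi(\varepsilon)$. Thus $\Lambda\preceq1/\delta_E$. Take $x_0=0$, and let $f$ be the square of an equivalent Hilbert norm. Corollary 3.5 and Theorem 3.2 give
$$\Lambda\preceq N_0,\qquad N_f(\varepsilon)=O(\varepsilon^{-2}).$$
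Passing from the generalized projection to an $f$-projection can therefore reduce an arbitrarily fast growth to a quadratic one. The two algorithms may converge to different points of $\Omega$.

### 4.3. Convex optimization and equilibrium problems

Let $g$ be a test problem, and take $C=E$, $S=0$ and $\Phi=0$. Set either $\varphi=g$ and $\Psi=0$, or $\varphi=0$ and $\Psi(x,y)=g(y)-g(x)$. In both cases
$$u_n=w_n,\qquad z_n=(J+r_n\partial g)^{-1}Jw_n.$$
The iterates are those of (1) on the test problem $g$ with $\beta_n=0$. All our lower bounds for (1) therefore hold already for the convex optimization and equilibrium problems considered in [7, Section 4].

## 5. Conclusion

In infinite-dimensional uniformly convex and uniformly smooth spaces, the algorithm of [7] has the smallest worst-case number of fluctuations among deterministic resolvent methods with the same limit. Inertia does not change this number. The choice of $f$ can improve it, up to constants, exactly as far as renorming can improve the modulus of convexity.

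These results count movements of the iterates. They do not bound the time between movements, and they do not rule out that inertia saves iterations on particular problems. For methods allowed to converge to an arbitrary solution, we have identified the critical exponent $q(E)$. Whether the full equivalence in Theorem 3.2 holds for those methods is left open.
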